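# δ-Antipassive Payoff Dynamics for Generalized Nash Equilibrium Seeking in All C¹ Contractive Population Games over Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study generalized Nash equilibrium (GNE) seeking in population games whose payoffs are computed by providers that observe only their own population and communicate over a network. The existing stability theorem for this setup requires a symmetric affine coupling between populations, affine equality constraints, and a weight-balanced network. We treat every continuously differentiable contractive game, convex coupling constraints satisfying a Slater-type condition, and every strongly connected digraph. For gains above an explicit threshold, our distributed payoff dynamics model is δ-antipassive and makes the GNE set asymptotically stable under all δ-passive, Nash stationary evolutionary dynamics. Stability is global if the multipliers are capped at a sufficiently large level, or if the agents' response is monotone in the scale of the payoffs. In either case, a distributed tuning law gives global convergence without knowledge of the threshold. Contractivity cannot be relaxed, since no other game is reproduced by a δ-antipassive model.

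## I. INTRODUCTION

Let $\mathcal P=\{1,\dots,P\}$, $P\ge2$, index a family of large populations. Population $k$ has mass $m^k>0$ and $n^k$ strategies, so its strategic distribution $x^k$ lies in $\Delta^k=\{x^k\in\mathbb R^{n^k}_{\ge0}:\mathbf 1^\top x^k=m^k\}$. Write $x=\operatorname{col}(x^k)\in\Delta=\prod_k\Delta^k\subset\mathbb R^n$. A population game is given by a fitness vector $f=\operatorname{col}(f^k)$. Agents revise their strategies in response to a payoff vector $p=\operatorname{col}(p^k)$, using protocols that the designer cannot choose [2].

We adopt the partial-decision information setup of Martinez-Piazuelo, Ocampo-Martinez, and Quijano [1]. Each $p^k$ is issued by a *payoff provider*, which measures $x^k$ and listens to its in-neighbors in a digraph $\mathcal G$. Together, the providers form a system of the following kind [3].

**Definition 1 (Payoff dynamics model (PDM)):** A PDM is a system $\dot q=\mathcal W(q,x)$, $p=\mathcal H(q,x)$ on a closed, forward invariant set $\mathcal Q$, with $\mathcal W$ locally Lipschitz and $\mathcal H$ continuously differentiable. It is *distributed over* $\mathcal G$ if $q=\operatorname{col}(q^k)$, each $p^k$ depends only on $(q^k,x^k)$, and each $\dot q^k$ depends only on $(q^k,x^k)$ and the states of the in-neighbors of $k$.

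*Problem statement:* We seek a distributed PDM that steers $x$ to the following set.

**Definition 2 (Generalized Nash equilibrium):** Given $\Omega\subseteq\mathbb R^n$, let $\mathcal X=\Delta\cap\Omega$ and $\operatorname{GNE}(f)=\{x^*\in\mathcal X:(x-x^*)^\top f(x^*)\le0\ \ \forall x\in\mathcal X\}$.

**Standing Assumption 1:** The map $f$ is continuously differentiable and contractive, i.e., $(x-x')^\top(f(x)-f(x'))\le0$ for all $x,x'\in\Delta$.

**Standing Assumption 2:** $\Omega=\{x:Ax\in\mathcal U^1+\dots+\mathcal U^P\}$, where $A=[A^1,\dots,A^P]\in\mathbb R^{c\times n}$ and each $\mathcal U^k\subset\mathbb R^c$ is compact and convex. The set $A\Delta-\sum_k\mathcal U^k$ contains a closed ball of radius $r_0>0$ about the origin. The unconstrained case $c=0$ is allowed.

The data $f^k$, $A^k$, and $\mathcal U^k$ are private to provider $k$.

**Remark 1:** Standing Assumption 2 covers the constraints
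$$\textstyle\sum_k\hat A^kx^k=\sum_kb^k,\qquad\sum_kg^k(x)\le0,\tag{1}$$
where the private maps $g^k$ are componentwise convex on $\mathbb R^n$ and need not be smooth or separable. It suffices that the equalities and the mass constraints be linearly independent, and that some point of $\Delta$ with positive entries satisfy (1) with strict inequalities (Appendix A). The setting of [1] is the special case with no inequalities and $f^k(x)=\tilde f^k(x^k)-C^{k\top}Cx$, each $\tilde f^k$ contractive.

For a strongly connected digraph, and under these assumptions, our contributions are as follows.

- i) We construct a distributed PDM that is δ-antipassive for gains above an explicit threshold. It makes the GNE set asymptotically stable under all δ-passive, Nash stationary evolutionary dynamics (Theorem 1). This provides both extensions left open in [1], to general games and to convex inequalities. It also removes the weight-balance and informativeness hypotheses of [1].
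- ii) Stability is global under a sufficiently large finite cap on the multipliers, or under a monotone-response condition. Under either condition, self-tuned gains also yield global convergence (Theorem 2).
- iii) A continuously differentiable game is reproduced by a distributed δ-antipassive PDM if and only if it is contractive (Corollary 1).

The generality has a cost. Our PDM differs from that of [1]: each provider keeps estimates for every population, the providers share a modulus of continuity for their Jacobians, and their gains must be large enough or self-tuned.

*Related work:* Contractive games were studied in [4], and the δ-passivity approach was developed in [5], [3]. Convex constraints are treated under full information in [6], [7], and bounded multipliers appear in [7]. Over networks, the closest results are [1] and its unconstrained predecessors [8], [9], which rely on a special coupling structure or on strong contractivity. The recent Lyapunov theory of [10] admits more revision protocols, but concerns potential games under full information. In $N$-player games, mere monotonicity has been addressed with anchor terms [11], passive compensators [12], and regularization [13]. There the players' update rule is part of the design, whereas here it is unknown.

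We borrow the anchor from [11], leader-following estimation from [14], [15], and the projection dynamics and their gap function from [16], [17]. Gain adaptation in equilibrium seeking appears in [18]. The new steps are a dissipation inequality for fitness functions evaluated at differing estimates (Proposition 1), and a self-extinguishing Tikhonov-type term that makes it hold when the Jacobians are merely continuous (Lemma 2).

*Notation:* Norms are Euclidean, $\mathrm D$ denotes a Jacobian, $[\alpha]_+=\max\{\alpha,0\}$, and $L^2=L^2[0,\infty)$. A subscript such as $x$ or $\lambda$ selects the components of a vector associated with that variable. Proofs are collected in the Appendix.

## II. PROPOSED PAYOFF DYNAMICS MODEL (PDM)

Let $w_{kj}>0$ if provider $k$ receives from provider $j\ne k$, and $w_{kj}=0$ otherwise. Let $W=[w_{kj}]$ and $L=\operatorname{diag}(W\mathbf 1)-W$.

**Standing Assumption 3:** The digraph $\mathcal G$ is strongly connected.

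The game depends only on the values of $f$ on $\Delta$. After an extension and a cutoff, we may therefore take each $\mathrm Df^k$ to be bounded and uniformly continuous on $\mathbb R^n$. Thus there are constants $\gamma^k$ and a nondecreasing $\omega:\mathbb R_{\ge0}\to[0,1]$, with $\omega(0^+)=0$, such that
$$\|\mathrm Df^k(x)\|\le\gamma^k,\qquad\|\mathrm Df^k(x)-\mathrm Df^k(x')\|\le\gamma^k\omega(\|x-x'\|).\tag{2}$$
Put $\gamma=\max_k\gamma^k$. Fix a Lipschitz, strictly increasing, unbounded function $\varepsilon$ with $\varepsilon(0)=0$ and
$$\omega(2\varepsilon(\mu))^2\le\mu\quad\text{for all }\mu\ge0.\tag{3}$$
One such function is $\varepsilon(\mu)=\frac14\int_0^\mu\sup\{\rho\le1:\omega(\rho)^2\le\alpha\}\,d\alpha$. For Hölder continuous Jacobians of any exponent, $\varepsilon(\mu)=\mu\exp(-1/\mu)$ works after rescaling $\omega$ and $\gamma^k$.

We first absorb the constraints into the game. Split the $c$ constraint rows arbitrarily into consecutive groups of sizes $c^k\ge0$. Choose a cap, possibly infinite,
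$$\bar\lambda\in(\lambda^*,\infty],\qquad\lambda^*=\operatorname{diam}(\Delta)\max\nolimits_\Delta\|f\|/r_0.$$
Provider $k$ holds $\zeta^k=\operatorname{col}(u^k,\lambda^k)$ in the set $\mathcal Z^k=\mathcal U^k\times\{\lambda^k\in\mathbb R^{c^k}:\max_i|\lambda^k_i|\le\bar\lambda\}$. Let $\mathcal Z=\prod_k\mathcal Z^k$, $\mathcal U=\prod_k\mathcal U^k$, $\lambda=\operatorname{col}(\lambda^k)$, and $z^k=\operatorname{col}(x^k,\zeta^k)$.

The signal that the other providers need from provider $k$ is
$$T^kz^k=\operatorname{col}(x^k,\;A^kx^k-u^k,\;\lambda^k),\qquad T=\operatorname{diag}(T^k).$$
For a vector $s$ with blocks $s^\ell=\operatorname{col}(x^\ell,r^\ell,\lambda^\ell)$, define
$$G^k(s)=\operatorname{col}\Big(f^k(x)-A^{k\top}\lambda,\ \ \lambda,\ \ \big(\textstyle\sum_\ell r^\ell\big)_{[k]}\Big),$$
where $(\cdot)_{[k]}$ selects the rows assigned to provider $k$. The extended game is $F(z)=\operatorname{col}(G^k(Tz))$. Its constraint terms are skew-symmetric, so for every vector $\tilde z$,
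$$\tilde z^\top\mathrm DF(z)\tilde z=\tilde z_x^\top\mathrm Df(x)\tilde z_x.\tag{4}$$

Let $E^k$ be the matrix that places a vector in the $k$-th block of $s$. Provider $k$ has state $q^k=(\xi^k,y^k,v^k,\mu^k,\eta^k,\zeta^k)$ and gain $\kappa^k$, and runs
$$\dot\xi^k=h^k,\tag{5a}$$
$$\dot y^k=v^k-\textstyle\sum_jw_{kj}(y^k-y^j)-E^k(E^{k\top}y^k-T^kz^k),\tag{5b}$$
$$\dot v^k=-\textstyle\sum_jw_{kj}(v^k-v^j)-E^k(E^{k\top}v^k-T^kh^k),\tag{5c}$$
$$\dot\mu^k=\|\tau^k\|-a^k\mu^k,\qquad\dot\eta^k=\tau^k-\|\tau^k\|x^k-a^k\eta^k,\tag{5d}$$
$$\dot\zeta^k=\operatorname{proj}_{\mathcal Z^k}(\zeta^k+\pi^k_\zeta)-\zeta^k,\tag{5e}$$
$$\pi^k=\operatorname{col}(p^k,\pi^k_\zeta)=G^k(y^k)-\kappa^kh^k-\operatorname{col}(\theta^k,0).\tag{5f}$$
Here,
$$h^k=z^k-\xi^k,\quad\theta^k=\mu^kx^k+\eta^k,\quad a^k=\frac{\varepsilon(\mu^k)}{(1+2m^k)^2},\quad\tau^k=\big[\|h_x^k\|-\varepsilon(\mu^k)\big]_+\frac{h^k_x}{\|h^k_x\|},$$
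with $\tau^k=0$ if $h_x^k=0$. The soft threshold $\tau^k$ is Lipschitz in $(h^k_x,\mu^k)$. The set $\mathcal Q$ is defined by $\zeta^k\in\mathcal Z^k$ and $\|\eta^k\|\le(1+m^k)\mu^k$ for all $k$.

In (5), $h^k$ is a filtered velocity of $z^k$, while $y^k$ and $v^k$ estimate $Tz$ and $Th$. Because $v^k$ is fed forward, the estimation error is driven by $\dot h$ instead of $\dot z$. The anchor term $-\kappa^kh^k$ dissipates precisely $\dot h$. The term $\theta^k$ is a regularization whose weight $\mu^k$ is raised by the population's motion and fades when that motion stops.

Links are used in one direction only. By comparison, the PDM of [1] also contains the transposed weights, so its providers read their out-neighbors as well.

Call the gains *admissible* if they are continuously differentiable in time, with $\kappa^k\ge1$ and $0\le\dot\kappa^k\le1$. Define
$$e_1=\operatorname{col}(y^k-Tz),\quad e_2=\operatorname{col}(v^k-Th),\quad e=\operatorname{col}(e_1,e_2),\quad\Gamma=L\otimes I+\operatorname{diag}(E^kE^{k\top}).$$

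**Lemma 1:** For admissible gains and any continuously differentiable input $x(\cdot)$ in $\Delta$:

- i) Solutions of (5) starting in $\mathcal Q$ exist for all $t\ge0$ and remain in $\mathcal Q$.
- ii) $\dot y=v-\Gamma e_1$, $\dot v=-\Gamma e_2$, and $\dot e=Me+B\dot h$, where $B=-\mathbf 1_{2P}\otimes T$ and $M=\begin{bmatrix}-\Gamma&I\\0&-\Gamma\end{bmatrix}$ is Hurwitz.
- iii) $\dot q=0$ if and only if $h$, $e$, $\mu$, and $\dot\zeta$ all vanish. In that case $\pi=F(z)$, and so $p=f(x)-A^\top\lambda$.

## III. STABILITY ANALYSIS

As in [1], we work in the limit of infinitely many agents.

**Definition 3 (Evolutionary dynamics model (EDM)):** An EDM is a system $\dot x=\mathcal V(x,p)$ on $\Delta$, where $\mathcal V$ is locally Lipschitz and $\mathcal V(x,p)$ lies in the tangent cone of $\Delta$ at $x$.

**Definition 4 (δ-passive EDM):** An EDM is δ-passive if there is a continuously differentiable $S_{EDM}(x,p)\ge0$, vanishing exactly where $\mathcal V$ does, such that
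$$\nabla_xS_{EDM}^\top\mathcal V+\nabla_pS_{EDM}^\top\tilde p\le\tilde p^\top\mathcal V\qquad\forall x\in\Delta,\ \ p,\tilde p\in\mathbb R^n.$$

**Definition 5 (δ-antipassive PDM):** A PDM is δ-antipassive if there is a continuously differentiable $S_{PDM}\ge0$ on $\mathcal Q\times\Delta$, vanishing exactly where $\mathcal W$ does, such that $\dot S_{PDM}\le-\dot x^\top\dot p$ for every continuously differentiable input in $\Delta$.

We use the following conditions on the EDM.

- C1) It is δ-passive.
- C2) It is Nash stationary: $\mathcal V(x,p)=0$ if and only if $x\in\arg\max_{x'\in\Delta}p^\top x'$.
- C3) For all $(x,p)$, the map $\alpha\mapsto p^\top\mathcal V(x,\alpha p)$ is nondecreasing on $\mathbb R_{\ge0}$.

Unlike [1], we require no strict (informative) dissipation from the EDM. Condition C3) is needed only for global convergence with $\bar\lambda=\infty$. It holds for the Smith and Brown–von Neumann–Nash dynamics, and for the saturated Smith dynamics used in [1].

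Let $\Psi(\mu)=\frac12\int_0^\mu\varepsilon(\alpha)\,d\alpha$ and $\varphi^k=\omega(\|h^k_x\|)\,\|h^k_x\|$. The first result quantifies the dissipation supplied by (5d).

**Lemma 2:** In the setting of Lemma 1, for each $k$,
$$\dot x^{k\top}\dot\theta^k\ge\tfrac{d}{dt}\Psi(\mu^k)+\tfrac18(\varphi^k)^2-\tfrac32\|\dot h^k_x\|^2.$$

Set $K_1=(1+\|\Gamma\|)\max_k\sup\|\mathrm DG^k\|$. As $M$ is Hurwitz, there is a symmetric $R\succeq(1+K_1^2)I$ with $M^\top R+RM\preceq-2I$. Define
$$K_2=2K_1+P\gamma+2\|RB\|,\qquad\kappa_0=3+3P\gamma^2,\qquad\kappa^*=\kappa_0+1+K_2^2/4.$$
With $d=\operatorname{col}(G^k(y^k))-F(z)$, our storage function is
$$S_{PDM}=S_\zeta+\sum_k\Big(\frac{\kappa^k}2\|h^k\|^2+\Psi(\mu^k)\Big)-h^\top d+e^\top Re,$$
where $S_\zeta=\max_{\zeta'\in\mathcal Z}\{\pi_\zeta^\top(\zeta'-\zeta)-\frac12\|\zeta'-\zeta\|^2\}$.

**Proposition 1:** In the setting of Lemma 1, $S_\zeta\ge0$, the function $S_{PDM}$ vanishes exactly when $\dot q=0$, and
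$$S_{PDM}\ge S_\zeta+\tfrac14\|h\|^2+\|e\|^2+\textstyle\sum_k\Psi(\mu^k),\tag{6}$$
$$\dot S_{PDM}+\dot x^\top\dot p\le-\big(\min_k\kappa^k-\kappa_0\big)\|\dot h\|^2+K_2\|e\|\|\dot h\|-2\|e\|^2.\tag{7}$$

Now close the loop between an EDM and (5), and let $\mathcal E\subset\Delta\times\mathcal Q$ be the set of equilibria. Since the EDM keeps $\Delta$ invariant, Lemma 1 shows that closed-loop solutions exist for all $t\ge0$.

**Lemma 3:** Under C2), $\mathcal E$ is nonempty, compact, and independent of the gains. Its projection onto $\Delta$ is $\operatorname{GNE}(f)$.

**Lemma 4:** Assume C1) and C2), and let the gains be admissible and bounded. Consider a closed-loop solution along which $S_{EDM}+S_{PDM}$ is bounded and $\dot h\in L^2$.

- i) If $\lambda(\cdot)$ is bounded, then the solution converges to $\mathcal E$.
- ii) If $\bar\lambda<\infty$ or C3) holds, then $\lambda(\cdot)$ is bounded.

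**Theorem 1:** Let Standing Assumptions 1–3 hold. Consider (5) with $\varepsilon$ as in (3), $\bar\lambda\in(\lambda^*,\infty]$, and constant gains $\kappa^k\ge\kappa^*$.

- i) The PDM is distributed over $\mathcal G$ and δ-antipassive.
- ii) For every EDM satisfying C1) and C2), the compact set $\mathcal E$, whose projection onto $\Delta$ is $\operatorname{GNE}(f)$, is asymptotically stable.
- iii) If, in addition, $\bar\lambda<\infty$ or C3) holds, then $\mathcal E$ is globally asymptotically stable in $\Delta\times\mathcal Q$.

**Remark 2:** Contractivity enters the proof only through $\dot x^\top\frac{d}{dt}f(x)\le0$. Suppose that the agents also experience a continuously differentiable payoff $f_0(x)$ unknown to every provider, and that $f+f_0$ is contractive. Then ii) and iii) hold for $f+f_0$ with the same $\kappa^*$, and with $\lambda^*$ computed from $f+f_0$. In this case the equilibria could not have been computed offline.

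Theorem 1 reaches the largest class of games that δ-antipassivity allows. Say that a PDM *reproduces* $f$ if, for all $x,x'\in\Delta$, there is $q_0$ with $\mathcal W(q_0,x)=0$ and $\mathcal H(q_0,x)=f(x)$ such that the response from $q_0$ to the ramp $x+(t/t_f)(x'-x)$ satisfies $p(t_f)\to f(x')$ as $t_f\to\infty$.

**Corollary 1:** Let $f$ be any continuously differentiable game and let $\mathcal G$ be strongly connected. Some δ-antipassive PDM distributed over $\mathcal G$ reproduces $f$ if and only if $f$ is contractive.

The threshold $\kappa^*$ depends on the network, but the providers can avoid computing it.

**Theorem 2:** Let Standing Assumptions 1–3, C1), and C2) hold, and suppose that $\bar\lambda<\infty$ or C3) holds. Run (5) with
$$\dot\kappa^k=\min\Big\{1,\ \|\dot y^k-v^k\|^2+\|\dot v^k\|^2+\sum_jw_{kj}[\kappa^j-\kappa^k]_+\Big\},\qquad\kappa^k(0)\ge4+3P(\gamma^k)^2.\tag{8}$$
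From every initial state in $\Delta\times\mathcal Q$, the gains converge to a common finite limit and $(x,q)$ converges to $\mathcal E$.

## IV. ILLUSTRATIVE EXAMPLES

Both examples have two populations of unit mass, each with two strategies.

*Plain estimation fails outside the class of [1].* Let $\alpha_k=x^k_1-\frac12$, $f^1=\operatorname{col}(\alpha_2,0)$, and $f^2=\operatorname{col}(-\alpha_1,0)$. This game is contractive, its coupling is skew-symmetric, and its only equilibrium is $\alpha_1=\alpha_2=0$.

Suppose that the providers simply evaluate their fitness at estimates obeying $\dot{\hat\alpha}_k=\nu(\alpha_k-\hat\alpha_k)$. Under the Smith dynamics, the linearization is $\dot\alpha_1=\hat\alpha_2/2$, $\dot\alpha_2=-\hat\alpha_1/2$, and the characteristic polynomial is $s^2(s+\nu)^2+\nu^2/4$. It has no imaginary roots and its linear coefficient is zero, so some root has positive real part. The equilibrium is therefore unstable for every $\nu>0$. Under (5), it is globally asymptotically stable by Theorem 1.

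*The theorem of [1] is only local.* Take $f=0$, $A^k=[1,0]$, and $b^k=\frac12$, on a two-way link with equal weights. Let agents switch from strategy $i$ to $j$ at rate $\phi([p^k_j-p^k_i]_+)$, where $\phi(\alpha)=\alpha\exp(-\alpha)$. This is an impartial pairwise comparison protocol, so all hypotheses of [1, Theorem 1] hold [3], [4].

From symmetric initial conditions, and while $\lambda>0$, the closed loop of [1] reduces to
$$\dot\lambda=x_1^k-\tfrac12,\qquad\dot x^k_1=-x^k_1\phi(\lambda).$$
Start at $x^k_1=1$ and $\lambda=5$. As long as $x_1^k\ge\frac34$, we have $\dot\lambda\ge\frac14$, and hence $1-x^k_1\le4\int_5^\infty\phi=24\exp(-5)<\frac14$. Thus $x_1^k>\frac34$ forever, and the constraint $x^1_1+x^2_1=1$ is never approached. Here $\lambda^*=0$, so Theorem 1 gives global asymptotic stability under (5) for any finite $\bar\lambda>0$.

## V. CONCLUDING REMARKS

Every continuously differentiable contractive game can be implemented by a δ-antipassive PDM over any strongly connected digraph, with each provider evaluating only its own fitness vector. Under a Slater-type condition, this yields GNE seeking with convex coupling constraints for all δ-passive, Nash stationary dynamics. The results concern infinite populations and convergence to a set, and they give no rate. Natural next steps are rates, estimators of smaller dimension for aggregative games, and nondifferentiable fitness functions.

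## APPENDIX

### A. Proof of Remark 1

Let $\mathcal B$ be a closed ball containing $\Delta$ in its interior, and let $\bar g^k=(1+\max_{\mathcal B}\|g^k\|)\mathbf 1$. Put $Ax=\operatorname{col}(\hat Ax,0,x,\dots,x)$, with $P$ copies of $x$, and
$$\mathcal U^k=\{\operatorname{col}(b^k,\sigma,0,\dots,x',\dots,0):x'\in\mathcal B,\ g^k(x')\le\sigma\le\bar g^k\},$$
with $x'$ in the $k$-th copy. These sets are compact and convex. Since $\sum_k\bar g^k>0$, a point $x\in\Delta$ satisfies $Ax\in\sum_k\mathcal U^k$ exactly when (1) holds.

Let $\operatorname{col}(o_0,o_1,o^1,\dots,o^P)$ be small. By linear independence, some $x\in\Delta$ near the Slater point has $\hat Ax-\sum_kb^k=o_0$. Take $x'^k=x-o^k$. By continuity, $\sum_kg^k(x'^k)<-o_1<\sum_k\bar g^k$, so the slacks $\sigma^k$ can be chosen to sum to $-o_1$. Hence $A\Delta-\sum_k\mathcal U^k$ contains a ball about the origin. ∎

### B. Proof of Lemma 1

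i) The field (5e) points from $\zeta^k$ to a point of the closed convex set $\mathcal Z^k$, which is therefore invariant. Since $\|x^k\|\le m^k$, the forcing term of $\eta^k$ in (5d) has norm at most $(1+m^k)\|\tau^k\|$. Variation of constants then shows that $\|\eta^k\|\le(1+m^k)\mu^k$ is preserved. The equations for $(\xi,y,v,\zeta)$ have linear growth on bounded time intervals, and $\dot\mu^k\le\|h^k\|$. So there is no finite escape.

ii) The identities follow from $L\mathbf 1=0$, $E^{k\top}Tz=T^kz^k$, and $\dot z=h+\dot h$. Up to a permutation, $\Gamma$ is block diagonal, and each block is $L$ with one diagonal entry increased by $1$. By strong connectivity, such a block is irreducibly diagonally dominant with positive diagonal. Its eigenvalues thus have positive real parts, by the theorems of Gershgorin and Taussky.

iii) If $\dot q=0$, then $h=0$. Next, $\dot v=0$ gives $e_2=0$ and $v=0$, and $\dot y=0$ gives $e_1=0$. Since $\tau^k=0$, (5d) gives $a^k\mu^k=0$, so $\mu^k=0$. On $\mathcal Q$, $\mu=0$ forces $\eta=\theta=0$. The converse and the formula for $\pi$ follow by substitution. ∎

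### C. Proof of Lemma 2

Drop the index $k$, and write $h$ for $h^k_x$ and $\varepsilon$ for $\varepsilon(\mu)$. From (5d),
$$\dot\theta=\mu\dot x+\tau-a\theta.$$
On $\mathcal Q$ we have $\|\theta\|\le(1+2m)\mu$. Young's inequality and the definition of $a$ give
$$a\,\theta^\top\dot x\le\tfrac12\mu\|\dot x\|^2+\tfrac12\varepsilon a\mu.$$
Since $\dot x=h+\dot h$, $\tau^\top h=\|\tau\|\|h\|$, and $\|\tau\|\le\|h\|$,
$$\dot x^\top\tau\ge\tfrac34\|\tau\|\|h\|-\|\dot h\|^2.$$
Also, $\tau\ne0$ implies $\varepsilon<\|h\|$, so $\frac d{dt}\Psi\le\frac12\|\tau\|\|h\|-\frac12\varepsilon a\mu$. Combine these three bounds, and then use $\|\dot x\|^2\ge\frac12\|h\|^2-\|\dot h\|^2$:
$$\begin{aligned}\dot x^\top\dot\theta-\tfrac d{dt}\Psi&\ge\tfrac12\mu\|\dot x\|^2+\tfrac14\|\tau\|\|h\|-\|\dot h\|^2\\&\ge\tfrac14\min\{\mu,1\}\|h\|^2+\tfrac14\|\tau\|\|h\|-\tfrac32\|\dot h\|^2.\end{aligned}$$
If $\|h\|\le2\varepsilon$, then $\omega(\|h\|)^2\le\min\{\mu,1\}$ by (3), and the first term is at least $\varphi^2/4$. Otherwise $\|\tau\|\ge\|h\|/2$, and the second term is at least $\|h\|^2/8\ge\varphi^2/8$. ∎

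### D. Proof of Proposition 1

*Step 1: the storage function.* The unique maximizer in $S_\zeta$ is $\zeta+\dot\zeta$. By Danskin's theorem, $S_\zeta$ is continuously differentiable in $(\zeta,\pi_\zeta)$, with partial gradients $\dot\zeta-\pi_\zeta$ and $\dot\zeta$. Since $\zeta\in\mathcal Z$, the projection inequality gives $\pi_\zeta^\top\dot\zeta\ge\|\dot\zeta\|^2$. Hence
$$S_\zeta\ge\tfrac12\|\dot\zeta\|^2,\qquad\dot S_\zeta\le\dot\zeta^\top\dot\pi_\zeta,\tag{9}$$
and $S_\zeta=0$ exactly when $\dot\zeta=0$.

We have $\|d\|\le K_1\|e\|$, so $h^\top d\le\frac14\|h\|^2+K_1^2\|e\|^2$. This proves (6). The zero set of $S_{PDM}$ then follows from Lemma 1 iii).

*Step 2: the supply rate.* By (5f),
$$\dot z^\top\dot\pi=\dot z^\top\mathrm DF(z)\dot z+\dot z^\top\dot d-\sum_k\dot z^{k\top}\tfrac d{dt}(\kappa^kh^k)-\dot x^\top\dot\theta.\tag{10}$$
The first term is nonpositive by (4) and contractivity, because $x\in\Delta$ and $\dot x$ is tangent to $\Delta$. The last term is controlled by Lemma 2. For the other two, $\dot z=h+\dot h$ gives
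$$\dot z^\top\dot d=\tfrac d{dt}(h^\top d)+\dot h^\top(\dot d-d),\tag{11}$$
$$\begin{aligned}\dot z^{k\top}\tfrac d{dt}(\kappa^kh^k)&=\tfrac d{dt}\big(\tfrac{\kappa^k}2\|h^k\|^2\big)+\kappa^k\|\dot h^k\|^2+\tfrac{\dot\kappa^k}2\big(\|\dot z^k\|^2-\|\dot h^k\|^2\big)\\&\ge\tfrac d{dt}\big(\tfrac{\kappa^k}2\|h^k\|^2\big)+(\kappa^k-\tfrac12)\|\dot h^k\|^2.\end{aligned}\tag{12}$$

*Step 3: the estimation error.* Decompose
$$\dot d=\operatorname{col}\big(\mathrm DG^k(y^k)(\dot y^k-Th)\big)+\operatorname{col}\big((\mathrm DG^k(y^k)-\mathrm DG^k(Tz))Th\big)-\mathrm DF(z)\dot h.$$
Since $\operatorname{col}(\dot y^k-Th)=e_2-\Gamma e_1$, the first vector has norm at most $K_1\|e\|$.

The only nonlinear part of $G^k$ is $f^k$. By (2), the second vector therefore has norm at most $\sqrt P\gamma\,\omega(\|e\|)\|h_x\|$. For each $k$,
$$\omega(\|e\|)\|h^k_x\|\le\varphi^k+\|e\|,$$
using monotonicity of $\omega$ if $\|e\|\le\|h^k_x\|$, and $\omega\le1$ otherwise. The second vector thus has norm at most $\sqrt P\gamma\|\varphi\|+P\gamma\|e\|$, where $\varphi=\operatorname{col}(\varphi^k)$.

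For the third vector, (4) gives $|\dot h^\top\mathrm DF(z)\dot h|\le\sqrt P\gamma\|\dot h\|^2\le(P\gamma^2+\frac14)\|\dot h\|^2$. With $\sqrt P\gamma\|\varphi\|\|\dot h\|\le\frac18\|\varphi\|^2+2P\gamma^2\|\dot h\|^2$, we obtain
$$\dot h^\top(\dot d-d)\le(2K_1+P\gamma)\|e\|\|\dot h\|+\tfrac18\|\varphi\|^2+(3P\gamma^2+\tfrac14)\|\dot h\|^2.\tag{13}$$

*Step 4: summation.* Insert (11)–(13) and Lemma 2 into (10). The terms in $\varphi$ cancel, leaving
$$\dot z^\top\dot\pi+\frac d{dt}\Big[\sum_k\big(\tfrac{\kappa^k}2\|h^k\|^2+\Psi(\mu^k)\big)-h^\top d\Big]\le-\big(\min_k\kappa^k-\kappa_0\big)\|\dot h\|^2+(2K_1+P\gamma)\|e\|\|\dot h\|.$$
By Lemma 1 ii), $\frac d{dt}e^\top Re\le-2\|e\|^2+2\|RB\|\|e\|\|\dot h\|$. Add this and the second inequality in (9). Since $\dot z^\top\dot\pi=\dot x^\top\dot p+\dot\zeta^\top\dot\pi_\zeta$, the result is (7). ∎

### E. Proof of Lemma 3

Let $r(x,u)=Ax-\sum_ku^k$. By Lemma 1 iii) and C2), the equilibria are the points with $\xi=z$, $y^k=Tz$, and $v,\mu,\eta$ zero, for which
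$$(x,u)\in\arg\max_{(x',u')\in\Delta\times\mathcal U}\big\{x'^\top f(x)-\lambda^\top r(x',u')\big\},\qquad\lambda\in\arg\max_{|\lambda'_i|\le\bar\lambda}\lambda'^\top r(x,u).\tag{14}$$
This set is closed and does not involve the gains.

The second condition gives $\lambda^\top r(x,u)\ge0$. If $\lambda\ne0$, test the first at a point with $r(x',u')=-r_0\lambda/\|\lambda\|$. This yields $r_0\|\lambda\|\le(x-x')^\top f(x)$, so $\|\lambda\|\le\lambda^*<\bar\lambda$. Hence $\mathcal E$ is compact and $\lambda$ is interior to its box, which forces $r(x,u)=0$. Restricting the first condition to points with $r(x',u')=0$ shows that $x\in\operatorname{GNE}(f)$.

Conversely, let $x^*\in\operatorname{GNE}(f)$ and choose $u^*\in\mathcal U$ with $r(x^*,u^*)=0$. Consider $x^\top f(x^*)-\lambda^\top r(x,u)$, with $(x,u)\in\Delta\times\mathcal U$ and $\lambda$ in a box of finite half-width greater than $\lambda^*$. By the minimax theorem it has a saddle point $(x,u,\lambda)$. The preceding estimate gives $\|\lambda\|\le\lambda^*$ and $r(x,u)=0$. The saddle value is thus $x^\top f(x^*)\le x^{*\top}f(x^*)$, so $(x^*,u^*)$ is also a maximizer. Hence $(x^*,u^*,\lambda)$ satisfies (14).

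Finally, $\operatorname{GNE}(f)\neq\emptyset$, because $f$ is continuous and $\mathcal X$ is nonempty, compact, and convex. ∎

### F. Proof of Lemma 4

Since $M$ is Hurwitz and $\dot h\in L^2$, we have $e\to0$, and so $d\to0$. By (6), $h$, $\mu$, and $S_\zeta$ are bounded, and hence so are $\eta$ and $\theta$.

i) If $\lambda$ is bounded, then so is the whole state. For fixed $\alpha>0$, $\dot h\in L^2$ implies
$$\xi(t+\alpha)-\xi(t)-\alpha h(t)=\int_t^{t+\alpha}\big(h(t')-h(t)\big)\,dt'\to0.$$
Thus $\limsup\|h\|\le2\sup\|\xi\|/\alpha$ for every $\alpha$, so $h\to0$. Then $\dot\mu^k\le\|h^k\|-\mu^k\varepsilon(\mu^k)/(1+2m^k)^2$ gives $\mu\to0$.

The signal $\dot h=\dot z-h$ is a continuous function of the state and the gains, which are bounded and have bounded derivatives. It is therefore uniformly continuous, and Barbalat's lemma gives $\dot h\to0$. Hence $\dot z\to0$. By Lemma 1 iii), every limit point of the solution lies in $\mathcal E$.

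ii) Only the case $\bar\lambda=\infty$ with C3) needs proof. The inequality in Definition 4 is affine in $\tilde p$, so $\nabla_pS_{EDM}=\mathcal V$. By C3), $\alpha\mapsto S_{EDM}(x,\alpha p)$ is convex on $\mathbb R_{\ge0}$, and by C2) it vanishes at $\alpha=0$.

Take any sequence of times along which $\|\lambda\|\to\infty$. Pass to a subsequence with $(x,u,\lambda/\|\lambda\|)\to(x^\circ,u^\circ,\lambda^\circ)$. We have $p=-A^\top\lambda+O(1)$, and convexity gives
$$S_{EDM}(x,p/\|\lambda\|)\le S_{EDM}(x,p)/\|\lambda\|\to0.$$
Hence $S_{EDM}(x^\circ,-A^\top\lambda^\circ)=0$. By C2), $x^\circ$ minimizes $\lambda^{\circ\top}Ax$ over $\Delta$.

Likewise, $\pi^k_u=\lambda+O(1)$, and for every $u'\in\mathcal U$,
$$\pi_u^\top(u'-u)\le S_\zeta+\tfrac12\|u'-u\|^2=O(1).$$
So $u^\circ$ maximizes $\lambda^{\circ\top}\sum_ku^k$ over $\mathcal U$. Standing Assumption 2 now gives $\lambda^{\circ\top}r(x^\circ,u^\circ)\le-r_0$. As the sequence was arbitrary,
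$$\lambda^\top r(x,u)\le-\tfrac12r_0\|\lambda\|\quad\text{whenever }\|\lambda(t)\|\text{ is large enough.}\tag{15}$$

Let $N=\operatorname{diag}(\lim_t\kappa^k(t)\,I_{c^k})$ and $\chi=\lambda+N\xi_\lambda$. For $\bar\lambda=\infty$, (5e) reads $\dot\lambda^k=r(x,u)_{[k]}+d^k_\lambda-\kappa^kh^k_\lambda$. Hence $\dot\chi=r(x,u)+o(1)$ as $t\to\infty$. Moreover, $(I+N)^{-1}\chi=\lambda+O(1)$. Therefore
$$\tfrac d{dt}\tfrac12\chi^\top(I+N)^{-1}\chi=\lambda^\top r(x,u)+o(1)\|\lambda\|+O(1).$$
By (15), this is negative when $t$ and $\|\chi\|$ are both large. So $\chi$ and $\lambda$ are bounded. ∎

### G. Proof of Theorem 1

The PDM is distributed by inspection of (5). For $\kappa^k\ge\kappa^*$, (7) and Young's inequality give
$$\dot S_{PDM}+\dot x^\top\dot p\le-\|\dot h\|^2-\|e\|^2.\tag{16}$$
Together with Proposition 1, this proves i).

Let $S=S_{EDM}+S_{PDM}$. By C1) and (16), $\dot S\le-\|\dot h\|^2-\|e\|^2$. Thus $S$ is bounded and $\dot h\in L^2$ along every solution. The continuous function $S\ge0$ vanishes exactly on $\mathcal E$, which is compact by Lemma 3, so $\mathcal E$ is Lyapunov stable. Solutions starting near $\mathcal E$ are therefore bounded, and they converge to $\mathcal E$ by Lemma 4 i). This proves ii). Under the hypotheses of iii), both parts of Lemma 4 apply to every solution. ∎

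### H. Proof of Corollary 1

Let $f$ be contractive, and use (5) with $c=0$ and constant gains $\kappa^k\ge\kappa^*$. Start from rest and apply the ramp. Then $\|h\|$ and $\|\dot h\|$ are at most $\|\dot x\|=\|x'-x\|/t_f$, so $e=O(1/t_f)$ uniformly in time. Also $\varepsilon(\mu^k)\le\|\dot x\|$ throughout, because $\tau^k=0$ above that level. Hence $p(t_f)-f(x')\to0$ by (5f).

Conversely, let a δ-antipassive PDM reproduce $f$. Along the ramp, $\dot x$ is constant and $S_{PDM}$ starts at zero, so
$$0\le S_{PDM}\big|_{t=t_f}\le-(x'-x)^\top\big(p(t_f)-f(x)\big)/t_f.$$
Multiplying by $t_f$ and letting $t_f\to\infty$ gives $(x'-x)^\top(f(x')-f(x))\le0$. ∎

### I. Proof of Theorem 2

The gains (8) are admissible and have limits in $(0,\infty]$. If $w_{kj}>0$ and $\lim\kappa^j>\lim\kappa^k$, then $\dot\kappa^k$ is eventually bounded away from zero although $\kappa^k$ is bounded, which is impossible. By strong connectivity, all gains share a limit $\kappa_\infty$. The initial values give $\kappa_\infty\ge\kappa_0+1$.

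Put $\sigma^k=\|\dot y^k-v^k\|^2+\|\dot v^k\|^2$. By Lemma 1 ii), $\sum_k\sigma^k=\|\Gamma e_1\|^2+\|\Gamma e_2\|^2$, which lies between two positive multiples of $\|e\|^2$.

Suppose that $\kappa_\infty=\infty$. Then (16) eventually holds, so $e\in L^2$ by C1). The consensus term in (8) vanishes for a largest gain, so the upper Dini derivative of $\max_k\kappa^k$ is at most $\sum_k\sigma^k$. This is integrable, a contradiction. Thus $\kappa_\infty<\infty$, and each $\min\{1,\sigma^k\}$ is integrable.

We next show that $e$ is bounded. The signals $h_x$ and $h_u$ are bounded because $x$ and $u$ are, and the same holds for $h_\lambda$ if $\bar\lambda<\infty$. If $\bar\lambda=\infty$, then
$$\dot h^k_\lambda=-(1+\kappa^k)h^k_\lambda+G^k_\lambda(y^k).$$
The last term involves only the estimates of $A^\ell x^\ell-u^\ell$. These are outputs of stable linear filters driven by the bounded signals $x,u,h_x,h_u$. So $h$ is bounded in both cases. Since $\frac d{dt}(e-Bh)=M(e-Bh)+MBh$, the error $e$ is bounded.

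Each $\sigma^k$ is therefore bounded, hence integrable, and $e\in L^2$. For large $t$ we have $\min_k\kappa^k\ge\kappa_0+\frac12$, so (7) and C1) give
$$\tfrac d{dt}(S_{EDM}+S_{PDM})\le-\tfrac14\|\dot h\|^2+K_2^2\|e\|^2.$$
Thus $S_{EDM}+S_{PDM}$ is bounded and $\dot h\in L^2$. Lemma 4 completes the proof. ∎
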